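# Lexicographic Fairness from Throughput: Asymptotically Optimal Wavelength Conversion for Random Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract—** Mohanty and Bhuyan showed how to compute a lexicographically optimal (LEX) allocation of channels to sessions for a given wavelength conversion rule. We ask which rule should be built. In our model there is a fixed number of input fibers with $\Lambda$ wavelengths each. Every channel independently is idle or joins a session, with a law that depends only on its fiber. The number of sessions and their rates are arbitrary. We measure fairness by the total allocation of the $k$ worst-served sessions, for all $k$ at once.

We first prove that throughput determines fairness. For any two matroids on the same $N$ channels, the largest expected fairness advantage of one over the other, over all session laws, equals its largest expected throughput advantage, over all loads, up to $O(N^{5/6})$. When all fibers have the same law, a two-variable formula gives the whole LEX profile to the same accuracy. We then bound the expected throughput of every rule, regular or not, in terms of its conversion degrees alone. For fixed degrees, regular rules with few short cycles attain this bound as $\Lambda\to\infty$, even when fibers differ in load and degree. Hence one family of rules is fairest up to an additive $o(\Lambda)$, simultaneously for all $k$ and all session laws in the model.

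## I. INTRODUCTION

An optical cross-connect (OXC) with limited wavelength conversion can move an incoming channel to only a few outgoing wavelengths. Channels belong to sessions, and sessions compete for the wavelengths of an output fiber. Earlier schedulers maximized throughput [2]. Mohanty and Bhuyan [1] argued that a scheduler should be aware of sessions. They proposed lexicographic optimality as the objective and reduced it to minimum-cost flow for arbitrary conversion rules.

This leaves open how fair the optimum is, and which converter makes it fairest. The usual rules convert a wavelength to an interval of neighboring wavelengths, while the simulations in [1] use random rules and random session labels. A priori the best rule could depend on the load, the number of sessions and their sizes. It could also be irregular, with some outgoing wavelengths reachable from many more inputs than others.

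Work on converter design, such as [3], [4], asks how much hardware prevents blocking in the worst case. The closest results for random traffic concern process flexibility [5]. Simchi-Levi and Wei [6] proved that the long cycle is optimal among designs of degree two on both sides. Désir et al. [7] extended this to connected designs with as many edges, and showed that disconnected ones can do better. Chen, Zhang and Zhou [8] found the order of the degree needed for a small loss. Li, Niu, Wei and Xu [9] showed that random regular graphs are asymptotically minimax-optimal in the small-loss regime. These results concern throughput. For fairness, Castera et al. [10] bound the price of a proportional criterion when the elements of a matroid are divided into groups at random.

**Our Contributions** We use the independent traffic model of Section II-B.

1. *Throughput determines fairness* (Theorem 4.1). Suppose one rule has at least the expected throughput of another at every load. Then it is at least as fair under every session law, up to an expected error $O(N^{5/6})$. This holds for arbitrary matroids, and the error does not depend on the number of sessions.
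2. *A formula for LEX* (Theorem 4.2). If all fibers have the same session law, the LEX profile of any matroid is given, to the same accuracy, by a min–max over two real variables. This extends the Karp–Sipser formula [11] for matchings in random bipartite graphs.
3. *The best rule* (Theorems 5.2, 5.4 and 5.5). We bound the expected throughput of every finite rule, assuming nothing about the degrees of outgoing wavelengths. For fixed conversion degrees, regular tree-like rules attain the bound asymptotically. They are therefore optimal for fairness up to $o(\Lambda)$.

The errors are additive. They control the worst-served session when the number of sessions is bounded, but only the distribution of allocations when sessions are small. We limit the degree of a converter, not its spectral range. Section VI shows that the independence of session labels cannot be dropped.

Section IV adapts the interpolation method [15], in the adaptive form of Barbier and Macris [14]; see also Mourrat [16]. Its monotonicity lemma is a version of Shapley's complements and substitutes [19]. Section V uses the cavity formula on trees [12], [13]. Extremal properties of trees for partition functions were proved by Ruozzi [17] and Csikvári [18].

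## II. BACKGROUND, NOTATION AND PRELIMINARIES

### A. Fairness measures

Let $M$ be a matroid with rank function $r$ on a set of $N$ channels. Let $\mathcal F$ be a set of $F$ sessions. Each channel has a label in $\mathcal F\cup\{0\}$, where $0$ means idle. An *allocation* is an independent set of non-idle channels. Its *vector* $A$ records the number $A_f$ of channels it gives to each session $f$.

*Definition 2.1:* An allocation is *LEX* if its vector, sorted in ascending order, is lexicographically largest. Write $L_k$ for the sum of the $k$ smallest entries of a LEX vector, $1\le k\le F$.

If one vector has all its sums $L_k$ at least as large as those of another, it is also lexicographically at least as large. Unlike the lexicographic order, this comparison has a meaningful approximate form. The worst-case fair allocations (W-LEX) of [1] are LEX, so our results apply to them.

*Definition 2.2:* For an integer $t\ge0$, let $\Phi_t$ be the largest size of an allocation that gives each session at most $t$ channels.

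### B. OXC model

As in [1], we consider one output fiber with $\Lambda$ wavelengths. There are $s$ input fibers with $\Lambda$ channels each. They are partitioned into $g$ *banks*, and the fibers of a bank use the same converter. Thus $g=1$ means one common converter, and $g=s$ means one per fiber.

A *rule* is a bipartite graph. Its *inputs* are the $g\Lambda$ pairs (bank, wavelength), and its *outputs* are the $\Lambda$ outgoing wavelengths. It has *conversion degrees* $K_1,\dots,K_g\ge1$ if every input of bank $u$ has at most $K_u$ neighbors. The sets of channels that can be matched to distinct outputs form a transversal matroid on $N=s\Lambda$ elements.

The next two definitions apply to any matroid whose ground set is partitioned into nonempty classes of sizes $N_1,\dots,N_s$. In an OXC the classes are the fibers.

*Definition 2.3:* A *session law* consists of distributions $\pi_1,\dots,\pi_s$ on $\mathcal F\cup\{0\}$. Channels receive independent labels, and those of class $b$ have law $\pi_b$.

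The classes may share sessions or have their own. Both $\mathcal F$ and the $\pi_b$ may depend on $N$.

*Definition 2.4:* For $q\in[0,1]^s$, the *throughput* $\rho(q)$ is the expected rank of a set containing each channel of class $b$ independently with probability $q_b$.

*Definition 2.5:* A sequence of rules $H_\Lambda$ is *regular tree-like* if:

- each input of bank $u$ has exactly $K_u$ neighbors;
- each output has exactly $K_u$ neighbors in bank $u$;
- the number of cycles of each fixed length is $o(\Lambda)$.

Such rules are easy to generate. For each bank $u$, take the union of $K_u$ independent random permutations, conditioned on having no repeated pair. The expected number of cycles of each fixed length is then bounded. After renaming the inputs of each bank, every wavelength can be converted to itself.

Throughout, constants in $O(\cdot)$ depend only on $s$, and $e_b$ denotes a unit vector.

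## III. THE PROFILE OF A LEXICOGRAPHIC ALLOCATION

The first lemma is a known property of polymatroids [21], [22]. We include a proof.

*Lemma 3.1:* A LEX vector $A$ satisfies $\sum_f\min(A_f,t)=\Phi_t$ for every $t$. Consequently, for $t\ge1$, exactly $\Phi_t-\Phi_{t-1}$ sessions receive at least $t$ channels, and
$$L_k=\max_{t\ge0}\{\Phi_t-t(F-k)\}.\tag{1}$$

*Proof:* Allocation vectors have an exchange property: if $|B|<|B'|$, then $B+e_f$ is an allocation vector for some $f$ with $B_f<B'_f$. To see this, choose allocations $I,I'$ with vectors $B,B'$ and largest overlap. Augment $I$ by an element of $I'$, with label $f$ say. If $B_f\ge B'_f$, we could then delete an element of $I\setminus I'$ with label $f$, which would increase the overlap.

Put $B_f=\min(A_f,t)$ and suppose $|B|<\Phi_t$. Then $B+e_f$ is an allocation vector for some $f$ with $B_f=A_f<t$. If $B=A$, this improves $A$. Otherwise, extend $B+e_f$ to size $|A|$ by exchanges with $A$. The result is $A+e_f-e_{f'}$ with $A_{f'}>B_{f'}$. Hence $A_{f'}\ge t+1\ge A_f+2$, which again improves $A$. So $|B|=\Phi_t$.

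Finally, $\sum_f\min(A_f,t)\le L_k+t(F-k)$, with equality when $t$ is the $k$th smallest entry of $A$. ∎

*Lemma 3.2:* Under any session law, $\mathbb E\max_t|\Phi_t-\mathbb E\Phi_t|=O(N^{2/3})$.

*Proof:* Changing one label changes $\Phi_t$ by at most one, so $\operatorname{Var}\Phi_t\le N$. Also, $\Phi_t$ is nondecreasing in $t$, at most $N$, and constant for $t\ge N$.

Split $\{0,\dots,N\}$ into at most $N^{1/3}+1$ intervals according to $\lfloor\mathbb E\Phi_t/N^{2/3}\rfloor$. The deviation at any $t$ is at most $N^{2/3}$ plus the largest deviation at an endpoint. The expectation of the latter is at most the square root of the sum of the endpoint variances, which is $O(N^{2/3})$. ∎

## IV. INTERPOLATION APPROACH

*Theorem 4.1:* Let $M,M'$ be matroids on the same $N$ channels, with the same $s$ classes. Put $\Delta=\max_q\{\rho(q)-\rho'(q)\}$. Under every session law,
$$\mathbb E\max_k(L_k-L'_k)\le\mathbb E\max_t(\Phi_t-\Phi'_t)\le\Delta+O(N^{5/6}).$$
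Under some session law, the leftmost quantity is at least $\Delta$.

*Theorem 4.2:* Let $M$ be any matroid, and let all labels be independent with one common law $\pi$, so that $s=1$. Put
$$\sigma_t(w)=\sum_{f\in\mathcal F}\mathbb E\min\{t,\operatorname{Poisson}(N\pi(f)w)\},$$
$$\Psi_t=\min_{0\le w\le1}\ \max_{0\le q\le1}\{\sigma_t(w)+\rho(q)-Nqw\}.$$
Then $\mathbb E\max_t|\Phi_t-\Psi_t|=O(N^{5/6})$, with an absolute constant.

By Lemma 3.1, the numbers $\Psi_t$ give every $L_k$, and the number of sessions at each allocation level, to the same accuracy.

The idea of both proofs is to detach channels from their sessions one at a time. A detached channel may leave behind a demand on the matroid and a demand on a session. At the end, the matroid and the sessions no longer interact.

### A. Detaching one channel

**Construction:** Fix $t$. Put $t_f=t$ for $f\in\mathcal F$, and $t_0=0$. A *configuration* consists of:

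- *linked* channels, each with a label;
- a disjoint set $P$ of *free* channels;
- *tokens*, each with a label.

All other channels are *unused*. For a set $S$ of labels, let $E_S$ be the set of linked channels with label in $S$. Let $n(S)$ count the tokens with label in $S$. The *value* of the configuration is
$$V=\min_S\gamma(S),\qquad\gamma(S)=r(P\cup E_S)+n(S)+\sum_{f\notin S}t_f.$$

If all channels are linked and there are no tokens, then $V=\Phi_t$ by the matroid intersection theorem [23]. If no channel is linked, then $V=r(P)+\sum_f\min(t_f,n(\{f\}))$.

Let $X_f=1$ if every minimizer $S$ contains $f$. For an unused channel $e$, let $Y_e=1$ if $e\notin\operatorname{span}(P\cup E_S)$ for every minimizer $S$. Otherwise these variables are zero.

*Lemma 4.3:* Adding a token with label $f$ increases $V$ by $X_f$. Making $e$ free increases $V$ by $Y_e$. Linking $e$ with label $f$ increases $V$ by $X_fY_e$. Moreover, adding tokens or deleting free channels cannot increase $X_f$ and cannot decrease $Y_e$.

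*Proof:* Each of the three additions raises each integer $\gamma(S)$ by zero or one. So it raises $V$ exactly when it raises $\gamma$ at every minimizer. This gives the three formulas.

Let $\gamma'$ correspond to more tokens and to a free set $P'\subseteq P$. Submodularity of $r$ gives
$$\gamma(S\cup S')+\gamma'(S\cap S')\le\gamma(S)+\gamma'(S').$$
Thus, if $S$ minimizes $\gamma$ and $S'$ minimizes $\gamma'$, then $S\cup S'$ minimizes $\gamma$ and $S\cap S'$ minimizes $\gamma'$.

If $X'_f=1$, then $f\in S\cap S'\subseteq S$ for every such $S$, so $X_f=1$. If $Y_e=1$, then $e$ is outside the span of $P\cup E_{S\cup S'}$. It is therefore outside the span of $P'\cup E_{S'}$ for every such $S'$, so $Y'_e=1$. ∎

For nonnegative integer vectors $\ell,a,n$ with $\ell_b+a_b\le N_b$, form a random configuration as follows. Order each class uniformly at random. In class $b$, link the first $\ell_b$ channels, make the next $a_b$ free, and create $n_b$ tokens. Give these linked channels and tokens independent labels from $\pi_b$. Let $Z(\ell,a,n)=\mathbb EV$.

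Changing one label changes $V$ by at most one. Transposing two channels in an order changes it by at most two. Exposing the orders and labels one entry at a time therefore gives
$$\operatorname{Var}V=O(N+|n|).\tag{2}$$

Fix a class $b$. Let $\bar X=\sum_f\pi_b(f)X_f$. If $\ell_b+a_b<N_b$, let $\bar Y$ be the average of $Y_e$ over the unused channels of class $b$. Write $x=\mathbb E\bar X$ and $y=\mathbb E\bar Y$; both are functions of $(\ell,a,n)$. Lemma 4.3 gives
$$\begin{aligned}Z(\ell,a,n+e_b)-Z(\ell,a,n)&=x,\\ Z(\ell,a+e_b,n)-Z(\ell,a,n)&=y,\\ Z(\ell+e_b,a,n)-Z(\ell,a,n)&=\mathbb E\bar X\bar Y.\end{aligned}\tag{3}$$

The lemma also shows that $x$ is nondecreasing in $a$ and nonincreasing in $n$, and that $y$ has the opposite monotonicity. To check this, use the same orders and labels in both configurations. For $y$, test the last channel of class $b$.

*Lemma 4.4:* Suppose $\ell_b+a_b<N_b$, $n_b\ge h\ge1$ and $|n|+h=O(N)$. Let $\alpha,\beta$ be independent Bernoulli variables with means $\xi,\eta$. Then
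$$Z(\ell+e_b,a,n)-\mathbb EZ(\ell,a+\alpha e_b,n+\beta e_b)=(x-\xi)(y-\eta)-\xi\eta+\mathrm{err},$$
where $|\mathrm{err}|\le\delta+O(\sqrt N/h)$ and
$$\delta=x(\ell,a,n-he_b)-x(\ell,a,n+he_b).$$

*Proof:* We suppress $\ell$. By (3), $\mathrm{err}=\operatorname{Cov}(\bar X,\bar Y)-\xi\eta J$, where $J=x(a+e_b,n)-x(a,n)\ge0$.

Since $0\le\bar Y\le1$, we have $|\operatorname{Cov}(\bar X,\bar Y)|\le\mathbb E(x-\bar X)^+$. Let $U$ be the expected gain from $h$ further class-$b$ tokens, conditional on the configuration. By Lemma 4.3, $U\le h\bar X$ and $\mathbb EU\ge h\,x(a,n+he_b)$. By (2), the standard deviation of $U$ is $O(\sqrt N)$. Hence
$$|\operatorname{Cov}(\bar X,\bar Y)|\le x(a,n)-x(a,n+he_b)+O(\sqrt N/h).$$

Next, one free channel changes $Z$ by an amount in $[0,1]$. Therefore
$$\begin{aligned}h\,x(a+e_b,n)&\le Z(a+e_b,n)-Z(a+e_b,n-he_b)\\&\le Z(a,n)-Z(a,n-he_b)+1\\&\le h\,x(a,n-he_b)+1.\end{aligned}$$
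So $J\le x(a,n-he_b)-x(a,n)+1/h$. Adding the two bounds proves the lemma. ∎

### B. Detaching all channels

Fix a sequence of $N$ class indices in which $b$ occurs $N_b$ times. A *walk* starts with all channels linked, with $a=0$, and with some token vector $n$.

At step $i$, let $b$ be the $i$th index. Decrease $\ell_b$ by one. At the resulting state $(\ell,a,n)$, a *policy* chooses numbers $\xi_i,\eta_i\in[0,1]$. Increase $a_b$ by one with probability $\xi_i$. Independently, increase $n_b$ by one with probability $\eta_i$.

Write $x_i,y_i$ for the values of $x,y$ at the state where the policy chooses. At this state $\ell_b+a_b<N_b$. Call the policy *monotone* if $\xi_i$ is nondecreasing in $a$ and nonincreasing in $n$, and $\eta_i$ has the opposite monotonicity.

*Lemma 4.5:* Given two matroids and a monotone policy, there is a walk with $O(N^{5/6})$ initial tokens such that, for each of the two matroids,
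$$\mathbb E\Phi_t=\mathbb E\Big[Z(0,a^*,n^*)-\sum_i\xi_i\eta_i+\sum_i(x_i-\xi_i)(y_i-\eta_i)\Big]+O(N^{5/6}).$$
Here $(0,a^*,n^*)$ is the final state of the walk.

*Proof:* Put $h=\lceil N^{2/3}\rceil$ and $R=\lceil N^{1/6}\rceil$. Run $R$ walks, starting walk $j$ with $2jh$ tokens in every class. At each step, use one shared uniform random number to decide the increments of $a$ in all walks. Use a second to decide the increments of $n$. By monotonicity and induction, at all times
$$a^{(j+1)}\le a^{(j)},\qquad n^{(j+1)}\ge n^{(j)}+2h\mathbf 1.$$

At each step and for either matroid, it follows that
$$x(\ell,a^{(j+1)},n^{(j+1)}-he_b)\le x(\ell,a^{(j)},n^{(j)}+he_b).$$
Thus the quantities $\delta$ of the $R$ walks are lengths of non-overlapping subintervals of $[0,1]$. They sum to at most one. For some walk, the expected sum of $\delta$ over all steps and both matroids is therefore at most $2N/R$.

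Sum Lemma 4.4 along that walk. Its initial tokens change $Z$ by at most $2Rhs$. The total error is
$$O\big(N/R+N^{3/2}/h+Rh\big)=O(N^{5/6}).\qquad∎$$

At the end of a walk, $Z(0,a,n)=\hat\rho(a)+\hat\sigma(n)$. Here $\hat\rho(a)$ is the expected rank of a uniform set with $a_b$ channels in class $b$. The token term $\hat\sigma$ does not depend on the matroid. One extra channel or token changes either term by at most one. Comparing fixed sizes with binomial sizes gives
$$|\hat\rho(a)-\rho(q)|\le\sum_b\big(|a_b-N_bq_b|+\sqrt{N_b}\big).\tag{4}$$

*Proof of Theorem 4.1:* Let $\xi_i$ be the value of $x$ for $M$, and let $\eta_i$ be the value of $y$ for $M'$. This policy is monotone. It makes $(x_i-\xi_i)(y_i-\eta_i)$ vanish for both matroids.

Subtract the two identities of Lemma 4.5. The token terms and the sums $\sum_i\xi_i\eta_i$ cancel. By (4) with $q_b=a^*_b/N_b$,
$$\mathbb E\Phi_t-\mathbb E\Phi'_t=\mathbb E[\hat\rho(a^*)-\hat\rho'(a^*)]+O(N^{5/6})\le\Delta+O(N^{5/6}).$$
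This holds for every $t$. Lemma 3.2 and (1) now give the two inequalities.

For the last assertion, let $q$ attain $\Delta$. Take a single session, which a channel of class $b$ joins with probability $q_b$. Then $\mathbb E(L_1-L'_1)=\Delta$. ∎

*Proof of Theorem 4.2:* Let $\kappa:[0,1]\to[0,1]$ be nonincreasing. The policy $\xi_i=x_i$, $\eta_i=\kappa(x_i)$ is monotone. Let $\bar\xi,\bar\eta$ be the averages of these numbers along the walk of Lemma 4.5.

The difference $a^*-N\bar\xi$ is the endpoint of a martingale with variance at most $N$. So is $n^*-N\bar\eta$, apart from the initial tokens. Comparison with a Poisson number of tokens gives $|\hat\sigma(n)-\sigma_t(w)|\le|n-Nw|+\sqrt N$. Together with (4), this yields
$$\mathbb E\Phi_t=\mathbb E\Big[\rho(\bar\xi)+\sigma_t(\bar\eta)-\sum_i\xi_i\eta_i\Big]+O(N^{5/6}).\tag{5}$$

For the upper bound, let $\kappa$ be the constant $w$ that attains $\Psi_t$. The bracket in (5) is then at most $\Psi_t$.

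For the lower bound, note that $d\rho/dq$ is a sum, over channels $e$, of the probability that a $q$-sample of the other channels does not span $e$. It is nonincreasing and lies in $[0,N]$, so we may take $\kappa=N^{-1}d\rho/dq$. Then $\xi_i$ maximizes $\rho(q)-Nq\eta_i$. Both $\rho$ and $\sigma_t$ are concave, so the bracket in (5) is at least
$$\frac1N\sum_i\big[\rho(\xi_i)+\sigma_t(\eta_i)-N\xi_i\eta_i\big]\ge\Psi_t.$$
Lemma 3.2 completes the proof. ∎

## V. OPTIMAL CONVERSION RULES

By Theorem 4.1, it remains to find a rule that maximizes throughput at all loads simultaneously.

Consider a bipartite graph with nonnegative integer weights, called *demands* on inputs and *capacities* on outputs. Let $\nu$ be the value of a maximum flow. By the König–Egerváry theorem, $\nu$ is the least weight of a vertex cover.

### A. A bound for every rule

To *cut* an edge $(i,j)$ with parameters $(x,y)$, delete it and attach two new vertices. Input $i$ receives a private output with Bernoulli$(y)$ capacity. Output $j$ receives a private input with Bernoulli$(x)$ demand. The new weights are independent of everything else.

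*Lemma 5.1:* Let $\Gamma$ have independent vertex weights with finite means. Let $(i,j)$ be an edge whose output has capacity one. There is $y\in[0,1]$ such that, for every $x\in[0,1]$, the graph $\Gamma'$ obtained by cutting with parameters $(x,y)$ satisfies
$$\mathbb E\nu(\Gamma)\le\mathbb E\nu(\Gamma')-xy.$$

*Proof:* Let $\Gamma_0$ be $\Gamma$ without the edge, and let $\nu_0=\nu(\Gamma_0)$. Let $X$ indicate that no minimum cover of $\Gamma_0$ contains $i$. Let $Y$ indicate that none contains $j$. Since $j$ has weight one, $\nu(\Gamma)=\nu_0+XY$.

For covers $Q,Q'$ of $\Gamma_0$, form $Q\vee Q'$ by taking the union on inputs and the intersection on outputs. Form $Q\wedge Q'$ the other way round. Both are covers. Suppose weights $\mu,\mu'$ satisfy $\mu'\ge\mu$ on inputs and $\mu'\le\mu$ on outputs. Checking each vertex gives
$$\mu(Q\vee Q')+\mu'(Q\wedge Q')\le\mu(Q)+\mu'(Q').\tag{6}$$

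Thus, if $Q,Q'$ are minimum for $\mu,\mu'$ respectively, so are $Q\vee Q'$ and $Q\wedge Q'$. It follows that $X$ is nondecreasing in demands and nonincreasing in capacities, while $Y$ has the opposite monotonicity. Harris's inequality [20] gives
$$\mathbb E\nu(\Gamma)\le\mathbb E\nu_0+\mathbb EX\,\mathbb EY.\tag{7}$$

Every cover $Q$ of $\Gamma_0$ has weight at least $\nu_0+X\mathbf 1_{i\in Q}+Y\mathbf 1_{j\in Q}$. This is immediate unless $Q$ contains both vertices. In that case, apply (6) with $\mu'=\mu$ and a minimum cover $Q'$, noting that $i\in Q\vee Q'$ and $j\in Q\wedge Q'$.

Let $Y'$ be the new capacity and $X'$ the new demand. A cover of $\Gamma'$ pays $Y'$ if it omits $i$, and $X'$ if it omits $j$. Hence
$$\nu(\Gamma')\ge\nu_0+XY'+YX'.$$
Choose $y=\mathbb EY$. Then $\mathbb E\nu(\Gamma')-xy\ge\mathbb E\nu_0+\mathbb EX\,\mathbb EY$, and (7) finishes the proof. ∎

The lemma leaves $x$ free. We will choose it so that $y(1-x)$ is the same on all edges, which makes the output degrees disappear from the bound. For $0<c\le y\le1$, put
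$$\psi_c(y)=y-c-c\ln(y/c).$$

*Theorem 5.2:* Let $G$ be any bipartite graph with $m$ outputs of capacity one. Suppose input $i$ has at most $K_i$ neighbors, and the demands $D_i$ are independent with finite means. For every $c\in(0,1]$,
$$\mathbb E\nu(G)\le m(1-c+c\ln c)+\sum_i\max_{c\le y\le1}\big\{\mathbb E\min(D_i,\operatorname{Bin}(K_i,y))-K_i\psi_c(y)\big\},$$
where the binomial variables are independent of the demands.

*Proof:* Cut the edges of $G$ one at a time. When Lemma 5.1 supplies $y_e$, choose $x_e=\max(0,1-c/y_e)$, with $x_e=0$ if $y_e=0$. The final graph is a disjoint union of stars. With independent Bernoulli$(y_e)$ variables $Y_e$, we obtain
$$\mathbb E\nu(G)\le\sum_i\mathbb E\min\Big(D_i,\sum_{e\ni i}Y_e\Big)+\sum_j\Big(1-\prod_{e\ni j}(1-x_e)\Big)-\sum_ex_ey_e.$$

If $y_e<c$, then $x_e=0$, and raising $y_e$ to $c$ cannot decrease the right side. So we may assume that $y_e\ge c$, $1-x_e=c/y_e$ and $x_ey_e=y_e-c$ for all $e$.

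For $z>0$ we have $z\ge c+c\ln(z/c)$. Taking $z=\prod_{e\ni j}(c/y_e)$, the term of output $j$ is at most
$$1-c+c\ln c+c\sum_{e\ni j}\ln(y_e/c).$$
Charge each logarithm to the input of its edge. The total contribution of input $i$ becomes
$$\mathbb E\min\Big(D_i,\sum_{e\ni i}Y_e\Big)-\sum_{e\ni i}\psi_c(y_e).\tag{8}$$
Since $\psi_c(c)=0$, adding entries $y_e=c$ cannot decrease (8). We may therefore assume that it has exactly $K_i$ entries.

It remains to show that the entries may be taken equal. Expression (8) equals
$$-\mathbb E\Big(\sum_eY_e-D_i\Big)^++\sum_e\big(c+c\ln(y_e/c)\big).$$
The last sum depends only on $\prod_ey_e$. As a function of two entries $y_1,y_2$, the expectation has the form $\theta_0+\theta_1(y_1+y_2)+\theta_2y_1y_2$. Here $\theta_1\ge0$, because the positive part is nondecreasing.

Let $\bar y$ be the geometric mean of all entries. If $y_1<\bar y<y_2$, replace this pair by $\bar y$ and $y_1y_2/\bar y$. This preserves its product and lowers its sum, so (8) does not decrease. After at most $K_i$ replacements, all entries equal $\bar y$. ∎

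### B. Attaining the bound

We use the following theorem of Leconte, Lelarge and Massoulié. Write $[z]_0^C=\max(0,\min(z,C))$.

*Fact 5.3 ([13, Theorem 1]):* Consider bipartite graphs with sides $A,B$, integer vertex capacities $W$ and integer edge capacities $C$. Suppose they converge locally weakly to a bipartite Galton–Watson tree, with $W$ of finite mean on both sides. In this tree, each side has a joint law for a vertex's degree, capacity and incident edge capacities. A non-root vertex uses the size-biased law conditional on the capacity of its parent edge.

Consider laws of messages $X$ from $B$ to $A$ and $Y$ from $A$ to $B$, one for each edge capacity. Call them *consistent* if the message along an edge of capacity $C$ is distributed as $[W-\Sigma]_0^C$. Here $W$ is the sender's capacity, and $\Sigma$ is the sum of independent messages on its other edges. Then the maximum flow divided by $|A|$ converges to the infimum, over consistent laws, of
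$$\mathbb E\min\Big(W^A,\sum_iX_i\Big)+\frac{\mathbb E\deg^A}{\mathbb E\deg^B}\,\mathbb E\Big[\Big(W^B-\sum_i\Big[W^B-\sum_{j\ne i}Y_j\Big]_0^{C_i}\Big)^+\mathbf 1_{W^B<\sum_iC_i}\Big].$$

*Theorem 5.4:* Fix $g$ and $K_1,\dots,K_g$. Let all demands be independent, those of bank $u$ distributed as a fixed variable $D_u$ with finite mean. Put $\varphi_u(y)=\mathbb E\min(D_u,\operatorname{Bin}(K_u,y))$ and
$$\tau=\inf_{0<c\le1}\Big\{1-c+c\ln c+\sum_u\max_{c\le y\le1}\big(\varphi_u(y)-K_u\psi_c(y)\big)\Big\}.\tag{9}$$
Every rule with these conversion degrees has $\mathbb E\nu\le\tau\Lambda$. Every regular tree-like sequence has $\mathbb E\nu/\Lambda\to\tau$.

*Proof:* The first assertion is Theorem 5.2.

For the second, give the edges of bank $u$ capacity $u$. This does not restrict the flow, since outputs have capacity one, but it records the bank. Apply Fact 5.3 with $A$ the outputs and $B$ the inputs. The degrees are bounded, short cycles are rare and the demands are independent, so the required local convergence holds in probability. Since $\nu/\Lambda\le1$, expectations converge too.

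On an edge of bank $u$, the message $Y$ is Bernoulli, with mean $y_u$ say. Let $x_u$ be the probability that $X$ is positive. Consistency amounts to
$$x_u=\Pr\{D_u>\operatorname{Bin}(K_u-1,y_u)\},\qquad y_u=(1-x_u)^{K_u-1}\prod_{v\ne u}(1-x_v)^{K_v}.\tag{10}$$
Put $c=\prod_u(1-x_u)^{K_u}$. Then $c=y_u(1-x_u)$ for every $u$.

The first term in Fact 5.3 is $1-c$, and the ratio of mean degrees is $g$. To evaluate the second term, write $T=\sum_iY_i$ and $W=W^B$.

- If $T>W$, all inner brackets vanish, so the integrand is $W$.
- If $T\le W$, each inner bracket is at least $Y_i$. If one is not truncated from above, their sum is at least $W$. Otherwise their sum is $\sum_iC_i$. In both cases the integrand is zero.

The limit is therefore the infimum, over solutions of (10), of
$$1-c+\sum_u\mathbb E\big[D_u\mathbf 1_{\operatorname{Bin}(K_u,y_u)>D_u}\big]=1-c+\sum_u\big(\varphi_u(y_u)-K_ux_uy_u\big).\tag{11}$$
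The equality uses $\mathbb E[T\mathbf 1_{T\le D_u}]=K_uy_ux_u$ for $T\sim\operatorname{Bin}(K_u,y_u)$. We show that (11) is always at least $\tau$.

Suppose $c>0$. Then $c\le y_u\le1$, and the function $\varphi_u-K_u\psi_c$ is concave. Its derivative at $y_u$ is $K_ux_u-K_u(1-c/y_u)=0$, so $y_u$ attains the maximum in (9). Also,
$$\sum_uK_u\psi_c(y_u)=\sum_uK_u\big(x_uy_u+c\ln(1-x_u)\big)=\sum_uK_ux_uy_u+c\ln c.$$
Thus the expression in braces in (9) equals (11).

If $c=0$, the left side of (11) is at least one. On the other hand, $\tau\le1$, as we see by letting $c\to0$ in (9) and using $\varphi_u(y)\le K_uy$.

The limit is thus at least $\tau$. By the first assertion it equals $\tau$. ∎

### C. The fairest rule

*Theorem 5.5:* Fix the number of input fibers, their partition into banks, and the conversion degrees $K_1,\dots,K_g$. Let $H_\Lambda$ be a regular tree-like sequence. There are numbers $\varepsilon_\Lambda\to0$ with the following property. For every rule $G$ on $\Lambda$ wavelengths with these conversion degrees, every set of sessions and every session law,
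$$\mathbb E\max_k\big(L_k^G-L_k^{H_\Lambda}\big)\le\mathbb E\max_t\big(\Phi_t^G-\Phi_t^{H_\Lambda}\big)\le\varepsilon_\Lambda\Lambda.$$

*Proof:* At load $q$, the demand at an input is a sum of independent Bernoulli$(q_b)$ variables over the fibers of its bank. Let $\tau(q)$ be the corresponding value of (9). Theorem 5.4 gives $\rho_G(q)\le\tau(q)\Lambda$ and $\rho_{H_\Lambda}(q)/\Lambda\to\tau(q)$.

The functions $\rho_{H_\Lambda}/\Lambda$ are 1-Lipschitz in each coordinate, so their convergence is uniform on $[0,1]^s$. Hence
$$\max_q\{\rho_G(q)-\rho_{H_\Lambda}(q)\}\le o(\Lambda),$$
uniformly in $G$. Now apply Theorem 4.1. ∎

Since $\Phi_1$ is the number of sessions served and $L_F$ is the throughput, the same rule is optimal for both, up to $o(\Lambda)$.

## VI. EXAMPLES

*Example 1 (circular conversion is not optimal):* Let two fibers share a converter of degree three, with each channel active with probability $1/2$. Writing $v=1-x$, the system (10) becomes
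$$(v-1)^2(v^2+2v-1)=0.$$
The roots $v=1$ and $v=\sqrt2-1$ give the values $1$ and $1-(17-12\sqrt2)$ in (11). The optimal rule therefore loses a limiting fraction $17-12\sqrt2\approx0.029$ of the traffic.

Now take circular conversion of degree $K$ and scan the wavelengths in order. Up to boundary effects, optimal scheduling is the queue $Q\mapsto(\min(Q+D,K)-1)^+$ with $D\sim\operatorname{Bin}(2,1/2)$. Its stationary law is uniform on $\{0,\dots,K-1\}$, so the loss is $1/(4K)$. This is about $0.083$ for $K=3$. A circular converter needs degree nine to match the optimal converter of degree three.

*Example 2 (independent labels are needed):* Let two fibers have separate converters of degree one. Rule $G$ changes no wavelength. Rule $G'$ shifts the second fiber cyclically by one wavelength. The two rules have the same throughput at every load.

Suppose now that session $i$ permanently owns wavelength $i$ on both fibers, and each channel is active with probability $1/2$. Rule $G$ serves $3\Lambda/4$ sessions in expectation. Under $G'$, the number served is the matching number of a cycle of length $2\Lambda$ whose edges are present with probability $1/2$. Its expectation is $(2/3+o(1))\Lambda$. So Theorem 4.1 fails when each channel has its own session law.

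## VII. CONCLUSIONS AND FUTURE WORK

When session labels are independent and their law depends only on the fiber, the throughput function determines lexicographic fairness up to lower-order terms. The scheduler must be aware of sessions, but the converter can be chosen without knowing them. For fixed conversion degrees, regular tree-like rules are optimal up to $o(\Lambda)$ among all rules.

Three questions remain open. The first is the best rule when the spectral range is limited as well as the degree. The second is the best rule when only the total number of conversion pairs is limited; Theorem 5.2 still gives a bound, but we do not know when it is attained. The third is the true order of the error in Theorems 4.1 and 4.2.
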